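\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{proposition}{\bf Proposition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\begin{document}

\title{A Short Convergence Proof for Wyner-Ziv Gradient Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liang, Zhong, Chen and Wu stated a convergence bound for federated averaging in which the previous aggregate serves as side information for quantization. We give a short, self-contained analysis under the same assumptions and the same learning rate condition. It never tracks which clients use side information. It yields their bound, with an equal or smaller noise constant, unless the quantizer is very fine or the switching threshold is small. Neither exception can be removed: we show that the stated bound is false in both regimes. Our corrected bound holds for all parameters.
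\end{abstract}

\section{Introduction}
Uploading gradients is a major cost of federated learning, and it is usually reduced by combining local updates with quantization. \cite{qsgd} analyzed randomized rounding of gradients, and \cite{fedpaq,fedcom} studied unbiased compression together with local updates. Side information offers a further saving. \cite{wz} used a modulo quantizer for mean estimation with side information, and \cite{yue} analyzed predictive coding of model updates under an assumed bound on the prediction error. Liang et al.\ \cite{fedsi} proposed \texttt{FedSI}, in which each client decides in each round whether to quantize relative to the previous aggregate.

The convergence proof in \cite{fedsi} adapts that of \cite{fedcom}, which is the closest earlier argument we know. It imports a quantizer lemma, an inner product lemma and a drift lemma. It then carries the clients' decisions through nested variance decompositions. We keep the standard outline of \cite{fedcom}, namely one descent inequality per round, and remove most of the work inside it.

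Our contributions are the following. \emph{1):} We give a short proof that relies on no outside lemma. The variance estimate of \cite{qsgd} turns out to hold for the modulo quantizer whatever the client decides, so the decisions drop out. Sampling one client and one local step, in the spirit of the random iterate of \cite{gl}, reduces all sums of gradient norms to one number. A single Cauchy--Schwarz inequality then bounds the second moment. \emph{2):} We recover the bound of \cite[Theorem 1]{fedsi} under two explicit conditions on the parameters. \emph{3):} We show that this theorem cannot be proved exactly as stated, since it fails when either condition is dropped. The counterexamples are not needed for the convergence proof, which consists of Lemma~\ref{lq} and Appendix~\ref{pro}.

\section{Problem Setting}
A server and $N$ clients minimize $f=\frac1N\sum_{j=1}^N f_j$ over $\mathbb{R}^d$. As in \cite{fedsi}, the data are homogeneous, so $f_j(\omega)=f(\omega)=\E_z\, l(\omega,z)$ for a common loss $l$. We write $\|\cdot\|$ for the Euclidean norm and $\Var Z=\E\|Z-\E Z\|^2$.

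\section{Federated Aggregation With Side Information}
This section recalls the algorithm of \cite{fedsi} and proves the one fact we need about its quantizer.

\subsection{Federated Averaging with Side Information}
In round $r=0,\dots,R-1$, Client $j$ starts from $\omega_j^{(0,r)}=\omega^{(r)}$ and takes the stochastic gradient steps
\[
\omega_j^{(c+1,r)}=\omega_j^{(c,r)}-\eta\tilde g_j^{(c,r)},\qquad 0\le c<\tau .
\]
It quantizes $G_j^r=\sum_{c<\tau}\tilde g_j^{(c,r)}$ using fresh independent randomness. The server sets
\[
U^r=\frac1N\sum_{j=1}^N Q(G_j^r),\qquad \omega^{(r+1)}=\omega^{(r)}-\gamma\eta U^r .
\]

\subsection{Compression with Side Information}
Fix an integer $s\ge3$ and put
\[
q=\frac{4d}{(s-2)^2},\qquad \lambda=\min\Big\{\frac q4,\sqrt q\Big\}.
\]
For an input $v$ with side information $h$, let $\Delta=\|v-h\|$ and $\epsilon=2\Delta/(s-2)$. The encoder rounds each $v_i/\epsilon$ without bias to a neighboring integer $k_i$, and sends $\Delta$ and the residues $k_i\bmod s$. The decoder outputs the point $Q(v)_i$ of $\epsilon(k_i+s\mathbb{Z})$ nearest to $h_i$. If $\Delta=0$, then $Q(v)=v$.

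The next lemma combines the decoding argument of \cite{wz} with the variance argument of \cite{qsgd}.

\begin{lemma}\label{lq}
We have $\E Q(v)=v$, $\|Q(v)-v\|\le\sqrt q\,\Delta$ and
\[
\Var Q(v)\le\min\{q\Delta^2/4,\ \sqrt q\,\Delta\|v\|\}.
\]
\end{lemma}
\begin{proof}
Let $\Delta>0$. Since $|\epsilon k_i-h_i|<\epsilon+\Delta=s\epsilon/2$, the decoder returns $\epsilon k_i$. This is unbiased and lies within $\epsilon$ of $v_i$. Its variance is $\epsilon^2p(1-p)\le\min\{\epsilon^2/4,\epsilon|v_i|\}$, where $p$ is the fractional part of $|v_i|/\epsilon$. Sum over $i$, using $d\epsilon^2=q\Delta^2$ and $\|v\|_1\le\sqrt d\|v\|$.
\end{proof}

\subsection{Selecting Side Information}
Fix $t\in(0,1]$ and let $U^{-1}=0$. Client $j$ uses $h=\alpha_j^rU^{r-1}$, where $\alpha_j^r=1$ if $\|G_j^r-U^{r-1}\|<t\|G_j^r\|$, and $\alpha_j^r=0$ otherwise. In both cases $\Delta\le\|G_j^r\|$. Hence, averaging over the rounding,
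\begin{equation}\label{qv}
\E_Q\|Q(G_j^r)-G_j^r\|^2\le\lambda\|G_j^r\|^2 .
\end{equation}

\section{Convergence Analysis}
We use the assumptions of \cite{fedsi}.

\begin{assumption}\label{a1}
The gradient of $f$ is $L$-Lipschitz, and $f^*=\min f>-\infty$.
\end{assumption}
\begin{assumption}\label{a2}
Each stochastic gradient $\tilde g$ is computed from a fresh independent mini-batch. At every point $\omega$, it satisfies $\E\tilde g=\nabla f(\omega)$ and $\Var\tilde g\le\sigma^2$.
\end{assumption}

The learning rate condition is also that of \cite{fedsi}:
\begin{equation}\label{lr}
\tau^2L^2\eta^2+\Big(1+\frac qN\Big)\tau\gamma L\eta\le1 .
\end{equation}
We consider bounds of the form
\begin{equation}\label{B}
\begin{aligned}
\frac1R\sum_{r=0}^{R-1}\E\|\nabla f(\omega^{(r)})\|^2
&\le\frac{2(f(\omega^{(0)})-f^*)}{\tau\gamma\eta R}\\
&\quad+\frac{\gamma L\eta K}{N}\sigma^2+\tau L^2\eta^2\sigma^2 .
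\end{aligned}
\end{equation}
Theorem 1 of \cite{fedsi} is written without expectations, although its proof takes them. With expectations on both sides, it asserts \eqref{B} with $K$ equal to
\[
K_0=1+q\theta,\qquad \theta=1-(1-t)\E\alpha\in[t,1],
\]
where $\alpha=\frac1{RN}\sum_{r,j}\alpha_j^r$. Our main result is as follows.

\begin{theorem}\label{main}
Under Assumptions \ref{a1} and \ref{a2} and condition \eqref{lr}, \texttt{FedSI} satisfies \eqref{B} with the constant $K=K_*>0$ defined by
\begin{equation}\label{K}
\frac1{K_*}+\frac1{N+q}=\frac1{1+\lambda}.
\end{equation}
\end{theorem}
\begin{proof}
The argument is given in Appendix~\ref{pro}.
\end{proof}

\begin{corollary}\label{cor}
If $qN\ge9$, then $K_*\le1+2\lambda$. If also $\theta\ge\min\{1/2,\,2/\sqrt q\}$, then $K_*\le K_0$, and so the bound of \cite{fedsi} holds.
\end{corollary}
\begin{proof}
The first claim is equivalent to $(1+\lambda)(1+2\lambda)\le\lambda(N+q)$. For $q\ge16$, the left side is at most $4\lambda^2\le\lambda q$. For $q<16$, the inequality reads $qN\ge\frac{17}2-\frac12(q-3)^2$. The condition on $\theta$ says exactly that $2\lambda\le q\theta$.
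\end{proof}

\begin{Remark}
Since $\theta\ge t$, the second condition holds for every value of $\alpha$ once $t\ge\min\{1/2,2/\sqrt q\}$. With a fixed number of bits per coordinate, $q$ is proportional to $d$. For fixed $t$, both conditions then hold in all large dimensions, and $K_*=O(\sqrt d)$ whereas $K_0=\Theta(d)$.
\end{Remark}

\begin{Remark}\label{gap}
Let $M_j^r=G_j^r-\sum_c\nabla f(\omega_j^{(c,r)})$ be the accumulated noise. The proof of \cite[Lemma 2]{fedsi} treats two pairs as uncorrelated, given the earlier rounds:
\begin{itemize}
\item[(i)] $\alpha_j^r$ and $\|M_j^r\|^2$;
\item[(ii)] $M_j^r$ and $G_j^r-M_j^r$.
\end{itemize}
Neither follows from the assumptions, because the noise affects both the decision and the later local iterates. The second dependence is known, and is usually handled at the price of a factor $2$ \cite{scaffold,fradin}. We use a centered and weighted form of that device, which leaves \eqref{lr} unchanged.
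\end{Remark}

Two variants complete the comparison with \cite{fedsi}. They are not used in Theorem~\ref{main} or Corollary~\ref{cor}.

\begin{proposition}\label{var}
Under the hypotheses of Theorem~\ref{main}:
\begin{itemize}
\item[(a)] \eqref{B} holds with $K=(1+\lambda)(1+L\eta)^{2(\tau-1)}\le e^2(1+\lambda)$.
\item[(b)] If (i) and (ii) of Remark~\ref{gap} are granted, then \eqref{B} holds with $K=K_0$ for all $q$, $N$ and $t$.
\end{itemize}
\end{proposition}
\begin{proof}
Both parts are proved in Appendix~\ref{provar}.
\end{proof}

By (a), the rate in $R$, $\tau$ and $N$ derived in \cite{fedsi} is unaffected by the correction.

\section{Counterexamples}
Each correlation in Remark~\ref{gap} can break the stated bound.

\begin{theorem}\label{neg}
There are homogeneous problems satisfying Assumptions \ref{a1} and \ref{a2} and condition \eqref{lr} with the following properties.
\begin{itemize}
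\item[(a)] For $s=3$ and any given $d$, $t<1$ and $\delta>0$, we have $qN\ge9$ and $\E\alpha\ge1-\delta$, and \eqref{B} fails with $K=\sqrt q/2$.
\item[(b)] For any given $t$, we have $N=10$ and $\tau=2$, and \eqref{B} fails with $K=1+q$.
\end{itemize}
\end{theorem}
\begin{proof}
The constructions are in Appendix~\ref{proneg}.
\end{proof}

In (a), take $d\ge5$, $t=1/(4\sqrt q)$ and $\delta$ small. Then $K_0\le1+\sqrt q/4+q\delta<\sqrt q/2$, so the bound with $K_0$ fails. The threshold $2/\sqrt q$ in Corollary~\ref{cor} is therefore of the right order. So is the constant $1+2\sqrt q$, even when side information is almost always used.

In (b), the bound fails whichever value in $[0,1]$ is substituted for $\alpha$. Taking $t=1$ shows that the condition on $qN$ cannot be dropped either. We do not claim that the numerical thresholds in Corollary~\ref{cor} are optimal.

\section{Conclusions and Future Works}
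The convergence of \texttt{FedSI} follows from one drift estimate and one second moment estimate, neither of which involves the clients' decisions. Under a variance assumption alone, frequent use of side information does not improve the order of the worst-case noise constant. It would be useful to find conditions on the noise under which it does.

\appendices
\section{Proof of Theorem \ref{main}}\label{pro}
All second moments are finite, by induction on the steps. Fix $r$ and condition on the earlier rounds. Write $g=\nabla f(\omega^{(r)})$, $Y_j=Q(G_j^r)/\tau$ and $u=\frac1N\sum_jY_j$, so that $\omega^{(r+1)}=\omega^{(r)}-\tau\gamma\eta u$.

Draw a client $J$ and a step $C\in\{0,\dots,\tau-1\}$ uniformly, independently of each other and of the algorithm. Put $g_c=\nabla f(\omega_J^{(c,r)})$, $\xi_c=\tilde g_J^{(c,r)}-g_c$ and
\[
w=\frac1\tau\sum_{c<\tau}g_c,\quad m=\frac1\tau\sum_{c<\tau}\xi_c,\quad A=\E\|g_C\|^2 .
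\]
Then $G_J^r/\tau=w+m$, and $\E\|w\|^2\le A$ by convexity. The $\xi_c$ are martingale differences, so $\E\|\sum_{k<c}\xi_k\|^2\le c\sigma^2$. The vectors $u$, $w$ and $g_C$ have a common mean $\mu$.

\emph{Drift.} By smoothness and Cauchy--Schwarz,
\begin{align*}
\E\|g_c-g\|^2&\le L^2\eta^2\,\E\Big\|\sum_{k<c}g_k+\sum_{k<c}\xi_k\Big\|^2\\
&\le2cL^2\eta^2(\tau A+\sigma^2).
\end{align*}
Since $2\E C\le\tau$, this gives
\begin{equation}\label{drift}
\E\|g_C-g\|^2\le\tau^2L^2\eta^2A+\tau L^2\eta^2\sigma^2 .
\end{equation}

\emph{Second moment.} With $K=K_*$,
\begin{align}
N\E\|u\|^2&\overset{(a)}{\le}N\|\mu\|^2+\E\|Y_J-\mu\|^2\notag\\
&\overset{(b)}{\le}(N+\lambda)\|\mu\|^2+(1+\lambda)\E\|w-\mu+m\|^2\notag\\
&\overset{(c)}{\le}(N+q)\big(\|\mu\|^2+\E\|w-\mu\|^2\big)+K\E\|m\|^2\notag\\
&\le(N+q)A+K\sigma^2/\tau .\label{mom}
\end{align}
Here $(a)$ holds because the $Y_j$ are independent and $\Var Y_j\le\E\|Y_j-\mu\|^2$. Step $(b)$ uses unbiasedness and \eqref{qv}. Step $(c)$ uses $\lambda\le q$ and
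\[
(1+\lambda)\|y+z\|^2\le(N+q)\|y\|^2+K\|z\|^2,
\]
which is Cauchy--Schwarz with the weights in \eqref{K}.

\emph{Descent.} Use smoothness, expand a square, and insert \eqref{drift} and \eqref{mom}:
\begin{align*}
&\frac2{\tau\gamma\eta}\E\big[f(\omega^{(r+1)})-f(\omega^{(r)})\big]\\
&\quad\le-2\E\langle g,g_C\rangle+\tau\gamma L\eta\,\E\|u\|^2\\
&\quad=-\|g\|^2-A+\E\|g_C-g\|^2+\tau\gamma L\eta\,\E\|u\|^2\\
&\quad\le-\|g\|^2+\frac{\gamma L\eta K}N\sigma^2+\tau L^2\eta^2\sigma^2 .
\end{align*}
In the last step, the total coefficient of $A$ is nonpositive by \eqref{lr}. Taking full expectations and averaging over $r$ proves \eqref{B}.\hfill$\square$

\section{Proof of Proposition \ref{var}}\label{provar}
Only \eqref{mom} has to be rederived.

(a) Comparing a random vector with an independent copy shows that an $\ell$-Lipschitz map multiplies variance by at most $\ell^2$. Hence
\[
\Var\omega_j^{(c+1,r)}\le(1+L\eta)^2\Var\omega_j^{(c,r)}+\eta^2\sigma^2 .
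\]
So $\Var(G_j^r/\tau)\le(1+L\eta)^{2(\tau-1)}\sigma^2/\tau$, and \eqref{qv} gives $\Var Y_j\le\lambda\|\E Y_j\|^2+K\sigma^2/\tau$. Both $\|\mu\|^2$ and $\frac1N\sum_j\|\E Y_j\|^2$ are at most $A$, and \eqref{mom} follows. Finally, $\tau L\eta\le1$ gives $K\le e^2(1+\lambda)$.

(b) Put $\theta_j=1-(1-t)\alpha_j^r$, so that $\Delta\le\theta_j\|G_j^r\|$. By Lemma~\ref{lq}, the rounding variance of $Y_J$ is at most $\frac q4\theta_J\|w+m\|^2\le q\|w\|^2+q\theta_J\|m\|^2$. By (i) and (ii),
\[
\E\|Y_J-\mu\|^2\le\E\|w-\mu\|^2+qA+(1+q\E\theta_J)\sigma^2/\tau .
\]
Thus \eqref{mom} holds in round $r$ with $K=1+q\E\theta_J$. The expectation of this quantity, averaged over $r$, is $K_0$.\hfill$\square$

\section{Proof of Theorem \ref{neg}}\label{proneg}
In both examples $L=\sigma=1$ and mini-batches have size one.

\subsection{Rare Large Noise}
Let $s=3$, so that $q=4d$. Let $\tau=1$ and $l(x,\xi)=\frac12\|x\|^2+\langle\xi,x\rangle$. The sample $\xi$ equals $\pm(dp)^{-1/2}(1,\dots,1)$ with probability $p/2$ each, and is $0$ otherwise. Write $x_r=\omega^{(r)}$, take $\|x_0\|=1$, and fix
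\[
\gamma\eta=b=\frac{t}{4(1+\sqrt q)} .
\]
If $N\ge q$ and $\eta\le1/2$, then \eqref{lr} holds and $qN\ge9$. We let $p\to0$ with everything else fixed.

The limit of $\E\alpha$ is its value in the run where all samples vanish. In that run, Lemma~\ref{lq} gives $\|x_{r+1}-x_r\|\le\frac t4\|x_r\|$, so $x_r\ne0$. By Chebyshev's inequality, $\|U^r-x_r\|\le\frac t4\|x_r\|$ with probability at least $1-16q/(Nt^2)$. On this event $\|x_{r+1}-U^r\|\le\frac t2\|x_r\|<t\|x_{r+1}\|$. Therefore
\[
\lim_{p\to0}\E\alpha\ge\Big(1-\frac1R\Big)\Big(1-\frac{16q}{Nt^2}\Big),
\]
which exceeds $1-\delta$ for large $N$ and $R$.

In the actual run,
\[
\E\|x_{r+1}\|^2=(1-b)^2\E\|x_r\|^2+\frac{b^2}N\E\|Q(G_1^r)-x_r\|^2 .
\]
With probability $(1-o(1))p$, all samples of earlier rounds vanish and Client 1 draws $\xi\ne0$. Then $x_r$ and $U^{r-1}$ are bounded independently of $p$, while $v=G_1^r=x_r+\xi$ has norm $(1+o(1))p^{-1/2}$. As $t<1$, we get $\alpha_1^r=0$ and $\epsilon=2\|v\|$ for small $p$. Every coordinate is rounded to $0$ or $\pm\epsilon$, so
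\[
\E_Q\|Q(v)\|^2=2\|v\|\|v\|_1=(1+o(1))\sqrt q/p .
\]
It follows that
\[
\liminf_{p\to0}\E\|x_r\|^2\ge\frac{b^2\sqrt q}N\sum_{k<r}(1-b)^{2k}.
\]
As $r\to\infty$, this lower bound tends to $b\sqrt q/((2-b)N)$. With $K=\sqrt q/2$, the right side of \eqref{B} is $1/(bR)+b\sqrt q/(2N)+\eta^2$. So \eqref{B} fails if we take $N$ large, then $R$ large, then $\eta$ and $p$ small.\hfill$\square$

\subsection{Noise Amplified by a Local Step}
We build a function with $\nabla f(x)=x$ at the server's iterates, on which a local step amplifies the preceding noise. Each round uses fresh orthogonal directions, a standard device in lower bounds (see, e.g., \cite{ds}).

Let $N=10$, $\tau=2$ and $b=2\gamma\eta=1-5\eta^2$, with $\eta$ small. Condition \eqref{lr} holds when $q\le\eta^2$. Choose integers $R\ge\eta^{-2}$ and $n\ge90R\eta^{-2}$. All constants in $O(\cdot)$ below are absolute.

\emph{The points.} Form a rooted tree of depth $R$. Each node $a$ owns $2n$ coordinate vectors $e_{a,i},e'_{a,i}$, $i\le n$, used by no other node. Its children are indexed by the pairs $(S,S')$. Here $S$ is a sum of ten vectors $\pm e_{a,i}$ with distinct indices, and $S'$ is such a sum of vectors $\pm e'_{a,i}$. Assign to this child the vector $\hat x=-(S+S')/20$. Assign to the root a vector of squared norm $1/20$ along one more coordinate. Then $\|\hat x_a\|^2=1/20$ for all $a$, and $\|\hat x_a-\hat x_{a'}\|^2\ge1/200$ for $a\ne a'$.

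Set $x_{\rm root}=\hat x_{\rm root}$. Given $x=x_a$ and $\xi\in\{\pm e_{a,i}\}$, which is orthogonal to $x$, define
\begin{gather*}
\rho=\eta\,\frac{1-2\|x\|^2}{1+4\|x\|^2},\qquad y_{a,\xi}=x-\eta(x+\xi),\\
\pi_{a,\xi}=y_{a,\xi}-\rho(2x-\xi).
\end{gather*}
For the child $a'=(S,S')$, define
\begin{equation}\label{child}
\begin{aligned}
x_{a'}&=\big(1-b(1-\tfrac\eta2-2\rho)\big)x\\
&\quad-\tfrac b{20}\big((1+2\rho-\eta)S+S'\big).
\end{aligned}
\end{equation}
Since $|\rho|\le\eta$, the coefficient of $x$ is $O(\eta)$. Induction gives $\|x_a\|\le1$ and $x_a=\hat x_a+O(\eta)$, uniformly in $a$. Hence $\rho=\frac34\eta+O(\eta^2)$. By orthogonality, every node $a'$ other than the root satisfies
\begin{equation}\label{big}
\|x_{a'}\|^2\ge\frac1{20}+\frac\eta{40}-O(\eta^2).
\end{equation}

Let $P$ be the convex hull of all the points $x_a$ and $\pi_{a,\xi}$. We claim that $\pi_{a,\xi}$ is the projection of $y_{a,\xi}$ onto $P$. As $\rho>0$, it suffices to check that $\langle2x_a-\xi,z-\pi_{a,\xi}\rangle\le0$ for each of these points $z$.
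\begin{itemize}
\item For $z=x_a$, the product is $0$ by the choice of $\rho$.
\item For $z=\pi_{a,\zeta}$, it is $-(\eta-\rho)(1-\langle\xi,\zeta\rangle)\le0$.
\item For a point of another node $a'$, it is
\[
-\|\hat x_{a'}-\hat x_a\|^2-\langle\xi,\hat x_{a'}\rangle+O(\eta).
\]
This is at most $-\frac1{10}+\frac1{20}+O(\eta)$ if $a'$ is a child of $a$, and at most $-\frac1{200}+O(\eta)$ otherwise.
\end{itemize}

\emph{The loss.} We use the following standard fact \cite[Chs. 4 and 12]{bc}. For a finite convex function $\phi$, the function $H(z)=\min_v\{\phi(v)+\frac12\|z-v\|^2\}$ has gradient $z-\prox(z)$, where $\prox(z)$ is the minimizer, and $2\prox-\mathrm{id}$ is $1$-Lipschitz.

Take $\phi=\dist(\cdot,P)$ and $f(z)=\frac12\|z\|^2-2H(z)$. Then $\nabla f=2\prox-\mathrm{id}$ and $f(z)\ge\frac12\|z\|^2-2\|z\|-2$. So Assumption~\ref{a1} holds, and $f(x_{\rm root})-f^*\le5$. Within distance $1$ of $P$, the map $\prox$ is the projection onto $P$. Thus $\nabla f(x_a)=x_a$ and
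\[
\nabla f(y_{a,\xi})=(1-\eta-4\rho)x_a+(2\rho-\eta)\xi .
\]
The finitely many points $x_a$ and $y_{a,\xi}$ are distinct. Adding bump functions with disjoint supports, we obtain smooth functions $\psi_i$ with $\|\nabla\psi_i\|\le1$, $\nabla\psi_i(x_a)=e_{a,i}$ and $\nabla\psi_i(y_{a,\xi})=e'_{a,i}$. Let the sample loss be $f\pm\psi_i$, with a uniform sign and an independent uniform index $i\le n$. Assumption~\ref{a2} holds.

\emph{The run.} Start at $x_{\rm root}$, and first omit quantization. With probability at least $1-90R/n\ge1-\eta^2$, no two clients ever draw the same index in the same step. On this event, the server follows \eqref{child} down the tree. By \eqref{big}, the left side of \eqref{B} is at least $\frac1{20}+\frac\eta{40}-O(\eta^2)$.

Now restore quantization and let $s\to\infty$, so that $q\to0$. The sample gradients are continuous, there are finitely many sample sequences, and each quantization error is at most $\sqrt q\|G_j^r\|$. The iterates therefore converge uniformly to the unquantized ones, and the lower bound persists for large $s$.

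For $K=1+q$ and $q\le\eta^2$, the right side of \eqref{B} is at most
\[
\frac{10}{bR}+\frac{b(1+q)}{20}+2\eta^2\le\frac1{20}+O(\eta^2).
\]
Hence \eqref{B} fails for small $\eta$.\hfill$\square$

\end{document}
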